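\documentclass[aps,pre,twocolumn,floatfix]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{The Landscape of Layer Learning: Structure and Optimization of the Binomial Validation Loss on Multilayer Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The nodes of a multilayer graph can be classified by merging the layers through a weighted generalized mean, running Label Propagation, and choosing the weights that minimize a cross-entropy on held-out labels. This bilevel problem is non-convex, and its known guarantees involve constants that depend on the graph. We determine which functions can occur as its objective, for undirected layers, the binomial cross-entropy, and a nonzero exponent of fixed sign. Once the regularization parameter is tuned and an explicit constant is added, the loss of every instance is a lower envelope of elementary ``cable functions'', and every such envelope is a limit of losses. For two linearly combined layers with weights $\beta$ and $1-\beta$, the limits are exactly the nonnegative functions whose product with $\sqrt{\beta(1-\beta)}$ is concave. This structure yields a descent method without line search. For a bounded exponent, it reaches an $\epsilon$-stationary point in logarithmic coordinates in $O(F_0^2/\epsilon^2)$ iterations, where the initial shifted loss $F_0$ is the only quantity that depends on the instance. When many layers are allowed, no deterministic first-order method with inexact evaluations has a better graph-independent rate. For the normalized multiclass cross-entropy, such methods have no graph-independent rate at all. Finally, with $K$ layers, an exponent $\alpha>0$ improves the best shifted loss of linear aggregation by a factor of at most $K^{|1-1/\alpha|/2}$, and this is sharp.
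\end{abstract}

\maketitle

\section{Introduction}

Graph-based semi-supervised learning spreads a few known labels along the edges of a graph. In its Laplacian-regularized form, usually computed by Label Propagation, the class scores solve one linear system \cite{zhou}. When the data come as several layers on the same nodes, one must first decide how much each layer should count.

Venturini, Cristofari, Rinaldi and Tudisco \cite{source} proposed to leave this decision to the labels. They merge the layers edge by edge through a generalized mean with exponent $\alpha$ and weights $\beta$. These parameters and the regularization strength $\lambda$ are then fitted by minimizing a binomial or a multiclass cross-entropy on held-out nodes, with a multistart Frank--Wolfe method. In their experiments the approach discards noisy layers and combines complementary ones.

Little is known about the function being minimized. It is built from logarithms of entries of an inverse matrix, which may be arbitrarily large and ill-conditioned. The convergence theorem in \cite{source} assumes a Lipschitz gradient, whose constant depends on the graph. Moreover, for $\alpha>1$ an edge lying only in layer $k$ has weight proportional to $\beta_k^{1/\alpha}$, which has an unbounded derivative. This leaves three basic questions open. What shapes can the loss take? Do larger or worse-conditioned graphs require more optimization steps? How much can a nonlinear mean gain over a linear one?

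In this work we answer all three for the binomial loss, on arbitrary undirected layers and with $\alpha\ne0$ of fixed sign. Let $F$ be the loss plus an explicit constant determined by the sizes of the label sets, and let $F^*=\inf_\lambda F$. Our main result, Theorem~\ref{thm:class}, identifies the closure of the set of all functions $F^*$. For linear aggregation it consists exactly of the infima of functions
\begin{equation}\label{eq:linear}
\beta\mapsto\Big(\sum_k\frac{p_k}{\beta_k}\Big)^{1/2}\Big(\sum_kq_k\beta_k\Big)^{1/2},\qquad p,q\ge0 .
\end{equation}
The inequality behind necessity gives an explicit update whose convergence rate, in logarithmic coordinates and for bounded $|\alpha|$, depends on the instance only through the initial value of $F$. The construction behind sufficiency turns hard smooth functions into multilayer graphs. It yields matching lower bounds for deterministic methods with inexact evaluations, and it shows that the normalized multiclass loss has no comparable structure. The two directions together give the exact worst-case gain of any exponent $\alpha>0$ over linear aggregation.

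\section{Related Work on Learning Graph Weights}

Linear combinations of layers, or of their kernels, are learned in \cite{tsuda,argyriou,karasuyama,nie} from regularization objectives, while matrix power means are used in \cite{mercado}. Held-out losses were used to tune a single similarity graph in \cite{zhang,wu}. The closest work is \cite{source}, whose model we adopt. General analyses of bilevel optimization \cite{ghadimi,ji} give $O(\epsilon^{-2})$ iteration bounds with constants polynomial in the condition number of the inner problem. Our bound has no such factor, although it measures stationarity in different coordinates.

Perturbation theory for Markov chains controls the effect of changing the weights, through the number of states \cite{ocinneide} or through hitting probabilities of the given chain \cite{thiede}. In stochastic thermodynamics, Ptaszy\'nski, Aslyamov and Esposito \cite{pae} conjectured, and proved in special cases, that entropy production bounds the response to symmetric changes of the rates. Our inequality \eqref{eq:budget} is similar in spirit.

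The proof of Theorem~\ref{thm:bound} borrows two ideas. One is to test an equation against a density divided by a positive solution, as in Donsker and Varadhan \cite{dv}. The other is to split an entropic cost into a current term and a density term, as in dynamical large deviations \cite{maes} and in the fluid formulation of Schr\"odinger bridges \cite{cgp}. Our algorithm follows the majorization--minimization principle \cite{hunter}.

Characterizing the responses of electrical networks is a classical subject \cite{foster,milton,rote}, and the ladder network used below is the textbook model of a leaky cable. We are not aware of an earlier characterization of validation losses. Our lower bounds use the resisting-oracle method \cite{ny} and the hard function of Carmon, Duchi, Hinder and Sidford \cite{cdhs}.

\section{Characterizing the Validation Loss}

\subsection*{Problem Set-up}

Consider $K$ layers on a set $V$ of $N$ nodes, with symmetric nonnegative adjacency matrices $A^{(k)}$. The \emph{profile} of a pair $e=ij$ is $a_e=(A^{(1)}_{ij},\dots,A^{(K)}_{ij})$. For $\theta=(\alpha,\beta)$, the generalized mean of a profile $a$ is
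\[
w_a(\theta)=\Big(\sum_k\beta_ka_k^\alpha\Big)^{1/\alpha}.
\]
Throughout, $\beta$ lies in the open simplex, and $\Theta$ denotes either of the two parameter regions $\alpha>0$ and $\alpha<0$. A profile is \emph{admissible} if it is nonzero in the first case, and entrywise positive in the second. Pairs with other profiles have mean zero and are not edges. Note that $w_{ta}=tw_a$ for $t>0$, and $w_{\one}=1$.

For $\lambda>0$, let $L_W$ be the Laplacian of the weights $W_e=\lambda w_{a_e}(\theta)$, and put $R=(I+L_W)^{-1}$. This matrix is symmetric with unit row sums, and $R_{ij}>0$ exactly when $i$ and $j$ are connected. As in \cite{source}, a class with training set $O$ receives the scores $R\one_O$.

A \emph{block} is a pair $(S,T)$ of nonempty sets of nodes. Its loss and its offset are
\begin{align*}
f_{S,T}&=-\frac1{|T|}\sum_{i\in T}\log (R\one_S)_i,\\
h_{S,T}&=\begin{cases}\frac12\log\frac{|S|}{4|T|}&\text{if }S\cap T=\emptyset,\\[3pt]
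\frac12\log\frac{|S|}{|T|}&\text{otherwise.}\end{cases}
\end{align*}
An \emph{instance} is a multilayer graph together with finitely many blocks of finite loss, carrying positive coefficients $\omega_{S,T}$ that sum to one. Its \emph{shifted loss} and its \emph{landscape} are
\[
F=\sum\omega_{S,T}\,(f_{S,T}+h_{S,T}),\qquad F^*(\theta)=\inf_{\lambda>0}F(\theta,\lambda).
\]
The offsets are constants, so they do not affect the minimizers.

This framework contains the binomial cross-entropy of \cite{source}, averaged over the scored nodes. Indeed $\one-R\one_O=R\one_{V\setminus O}$, so that loss consists of the blocks $(O,T^+)$ and $(V\setminus O,T^-)$, where $T^\pm$ are the nodes scored as positive and negative. With the 80/20 split used there, the first offset is zero and the second is at most $\frac12\log(N/|T^-|)$. Averages of binomial losses over classes are also covered. The normalized multiclass loss is not, and is treated in Theorem~\ref{thm:multi}.

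\subsection*{A Tangent Upper Bound}

For one block, let $x=R\one_S$ and $u=Rg$, where $g_i=1/(|T|x_i)$ on $T$ and $g_i=0$ elsewhere. For each edge $e=ij$, define
\begin{equation}\label{eq:PQ}
\begin{aligned}
P_e&=W_e\big(\sqrt{u_ix_j}-\sqrt{u_jx_i}\big)^2,\\
Q_e&=W_e\big(\sqrt{u_ix_i}-\sqrt{u_jx_j}\big)^2 .
\end{aligned}
\end{equation}
For several blocks, average these numbers with the coefficients $\omega_{S,T}$. The following theorem, proved in Appendix~\ref{app:bound}, regards $F$ as a function of arbitrary edge weights.

\begin{theorem}\label{thm:bound}
Let $W$ and $W'$ be positive weights on the edges of an instance, and compute \eqref{eq:PQ} at $W$. Then
\begin{multline}\label{eq:major}
F(W')\le F(W)+\sum_eP_e\Big(\frac{W_e}{W'_e}-1\Big)\\
+\sum_eQ_e\Big(\frac{W'_e}{W_e}-1\Big),
\end{multline}
and
\begin{equation}\label{eq:budget}
\sum_e(P_e+Q_e)\le F(W).
\end{equation}
\end{theorem}

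In particular $F\ge0$. Since \eqref{eq:major} is an equality at $W'=W$, we also have $\partial F/\partial\log W_e=Q_e-P_e$. Thus \eqref{eq:major} is a global upper bound tangent to the loss, and \eqref{eq:budget} bounds its total curvature at $W$ by the value of the loss.

\subsection*{Cable Functions}

A \emph{cable function} on $\Theta$ is a function
\begin{equation}\label{eq:cable}
\Gamma=\sqrt{r\,s},\qquad r=\sum_i\frac1{w_{a_i}},\qquad s=\sum_jw_{b_j},
\end{equation}
where $(a_i)$ and $(b_j)$ are nonempty finite lists of admissible profiles. It is the attenuation rate of a cable with series resistance $r$ and leakage conductance $s$ per unit length. An \emph{envelope} is the pointwise infimum of a nonempty family of cable functions. Our main result is proved in Appendix~\ref{app:class}.

\begin{theorem}\label{thm:class}
\textup{(i)} The landscape of every instance is an envelope.

\textup{(ii)} For every envelope $\Phi$ there are instances with $F_n^*\to\Phi$ locally uniformly on $\Theta$, and with $F_n(\theta,\lambda)\to\Phi(\theta)$ locally uniformly on $\Theta\times(0,\infty)$. Each has one block, with $S\cap T=\emptyset$, and the union of its layers is a forest.
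\end{theorem}

Landscapes and envelopes therefore have the same closure. Held-out nodes of other classes can be added in (ii) as isolated nodes. They are described by a block with $S=T$, of zero loss and offset, so they only multiply $F$ by a constant.

For linear aggregation the description becomes explicit. The next two corollaries are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:linear}
A function $\Phi$ on the open simplex is a locally uniform limit of landscapes $F^*(1,\cdot)$ if and only if it is the infimum of a nonempty family of functions \eqref{eq:linear}. For $K=2$, this holds if and only if $\sqrt{\beta_1\beta_2}\,\Phi$ is nonnegative and concave.
\end{corollary}

Theorem~\ref{thm:class} also reduces worst-case comparisons between aggregation rules to a computation on one cable.

\begin{corollary}\label{cor:gain}
For every instance and every $\alpha>0$,
\[
\inf_\beta F^*(1,\beta)\le K^{|1-1/\alpha|/2}\,\inf_\beta F^*(\alpha,\beta).
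\]
For each $K$ and $\alpha$, the constant cannot be lowered.
\end{corollary}

It is argued in \cite{source} that means close to the maximum help when useful edges occur in one layer only. The extremal cable for $\alpha>1$ is of exactly this kind, and the corollary shows that no graph gains more than a factor $\sqrt K$ in $F$ from any $\alpha>1$.

\section{Optimization with Multiplicative Updates}

We use the coordinates $\tau=1/\alpha$ and $z_k=\log\lambda+\tau\log\beta_k$. For fixed $\alpha$, the map $(\lambda,\beta)\mapsto z$ is a bijection onto $\R^K$, and
\[
W_e=\Big(\sum_k(e^{z_k}a_{ek})^\alpha\Big)^{1/\alpha}.
\]
The share of layer $k$ in edge $e$ is $\pi_{ek}=(e^{z_k}a_{ek}/W_e)^\alpha$. The shares sum to one, and differentiation gives
\begin{equation}\label{eq:deriv}
\frac{\partial\log W_e}{\partial z_k}=\pi_{ek},\qquad
\frac{\partial\log W_e}{\partial\tau}=\mathcal H_e,
\end{equation}
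where $\mathcal H_e=-\sum_k\pi_{ek}\log\pi_{ek}\in[0,\log K]$. Put $P^{(k)}=\sum_e\pi_{ek}P_e$ and $Q^{(k)}=\sum_e\pi_{ek}Q_e$. Then
\[
\partial_{z_k}F=Q^{(k)}-P^{(k)},\qquad \partial_\tau F=\sum_e\mathcal H_e(Q_e-P_e).
\]

Fix $\bar\alpha\ge1$ and a closed interval $\mathcal I$, possibly a point or a half-line, on which $|\tau|\ge1/\bar\alpha$. With $\Lambda=1+\log K$, we measure stationarity by $g=\max(g^z,g^\tau)$, where
\begin{align*}
g^z&=\|\nabla_zF\|_1,\\
g^\tau&=\max\{-\Delta\,\partial_\tau F:\ |\Delta|\le1/\Lambda,\ \tau+\Delta\in\mathcal I\}.
\end{align*}
These are Frank--Wolfe gaps over moves that change each edge weight by a factor of at most $e$.

\medskip
\noindent\textbf{Algorithm 1.} Start from $z\in\R^K$ and $\tau\in\mathcal I$. While $g>0$, repeat the following steps.
\begin{enumerate}
\item Compute $F$, the numbers \eqref{eq:PQ}, the two gaps, and a maximizer $\Delta$ in the definition of $g^\tau$.
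\item If $g^z\ge g^\tau$, update all $z_k$ at once, with $0/0=0$:
\[
z_k\leftarrow z_k+\frac1{\bar\alpha}\,\frac{P^{(k)}-Q^{(k)}}{P^{(k)}+Q^{(k)}} .
\]
\item Otherwise, set $\tau\leftarrow\tau+g^\tau\Delta/(2\bar\alpha F)$.
\end{enumerate}

\subsection{Convergence Analysis}

Let $F_n$ and $g_n$ denote the shifted loss and the gap at iteration $n$. The next theorem needs no smoothness hypothesis. It is proved in Appendix~\ref{app:rate}.

\begin{theorem}\label{thm:rate}
On every instance, Algorithm~1 satisfies $F_{n+1}^2\le F_n^2-g_n^2/(4\bar\alpha)$. Consequently,
\begin{equation}\label{eq:rate}
\min_{0\le i<n}g_i\le2F_0\sqrt{\bar\alpha/n}.
\end{equation}
If $\mathcal I=\{1\}$ and the vectors $\lambda\beta$ converge, their limit is a Karush--Kuhn--Tucker point of $F$ on $[0,\infty)^K$.
\end{theorem}

The size of the graph, its weights, its conditioning and the number of layers enter \eqref{eq:rate} only through $F_0$. In particular, one may take every edge to be a layer and learn all edge weights at the same rate. The gap $g$ differs from the one in \cite{source}: it measures relative changes, so it is weaker near the boundary of the simplex. The last assertion of the theorem shows that, for linear aggregation, this does not cause convergence to a non-stationary boundary point.

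\subsection{Implementation Details}

An iteration solves two systems with the matrix $I+L_W$ for each block, and makes $O(1)$ passes over the edges of the layers per block. For the binomial loss this is four solves, whatever the value of $K$. By comparison, the finite-difference gradient of \cite{source} takes $K+2$ additional evaluations of the loss. Theorem~\ref{thm:rate} assumes exact solves and counts iterations. The cost of a solve does depend on the graph.

\section{Worst-Case Instances}

In this section $\alpha=1$, so that $z_k=\log(\lambda\beta_k)$. A \emph{first-order method with tolerance} $\eta>0$ deterministically chooses points $z\in\R^K$ on the basis of earlier answers. At each point it receives the loss up to an error $\eta$, and the gradient up to an error $\eta$ in the $\ell_1$ norm. It has no other access to the instance. All proofs for this section are in Appendix~\ref{app:lower}.

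\subsection{Binomial Loss}

The dependence on $n$ in \eqref{eq:rate} is the best possible for such methods.

\begin{theorem}\label{thm:lower}
\textup{(i)} There is a first-order method with tolerance $\eta$ such that, on every instance, one of its first $n$ points satisfies $\|\nabla F\|_1\le(F_0+2\eta)\sqrt{2/n}+2\eta$.

\textup{(ii)} Let $K\ge4n$ and $\eta>0$. For every first-order method with tolerance $\eta$, there are an instance and valid answers such that $F\le6$ and $\|\nabla F\|_1\ge c_0/\sqrt n$ at each of its first $n$ points. Here $c_0>0$ is an absolute constant.
\end{theorem}

For a fixed number of layers, the characterization also determines the cost of global optimization. Let $B_\ell$ be the set of $\beta$ with $|\log(\beta_k/\beta_K)|\le\ell$ for all $k$.

\begin{theorem}\label{thm:global}
Let $K\ge2$ and $\ell,\epsilon>0$. There is a set of at most $(2+\ell/\sqrt{2\epsilon})^{K-1}$ points of $B_\ell$ that, for every instance, contains a point with $F^*\le e^\epsilon\min_{B_\ell}F^*$. For fixed $K$ and $\ell$, a deterministic method that finds such a point on every instance, from values of $F^*$ given with any positive tolerance, needs $\Omega(\epsilon^{-(K-1)/2})$ values as $\epsilon\to0$.
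\end{theorem}

\subsection{Multiclass Loss}

The second criterion of \cite{source} normalizes the scores. With $X_{ic}=(R\one_{O_c})_i$ and true classes $c(i)$, its average over the held-out set $T$ is
\[
H=-\frac1{|T|}\sum_{i\in T}\log\frac{X_{i,c(i)}}{\sum_cX_{ic}} .
\]
The normalization removes the constraint found above.

\begin{theorem}\label{thm:multi}
\textup{(i)} Every continuous function $\phi\ge0$ on a compact subset of the open simplex is a uniform limit of losses $H$ with two classes. The convergence is also uniform for $\lambda$ in compact subsets of $(0,\infty)$.

\textup{(ii)} Let $K=2$. For every $n$, every $\eta>0$ and every first-order method with tolerance $\eta$, there are a two-class problem and valid answers such that $H\le3$ and $\|\nabla H\|_1\ge1$ at each of its first $n$ points.
\end{theorem}

The graphs in these lower bounds are very large. They exclude guarantees that are independent of the graph, and do not exclude guarantees that depend mildly on $N$.

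\section{Conclusion}

We characterized, up to closure, the tuned binomial validation losses of generalized mean aggregation with a nonzero exponent of fixed sign. The characterization gives a descent method whose rate depends on the instance only through its initial shifted loss, matching lower bounds for deterministic first-order methods with inexact evaluations, and the exact worst-case benefit of a positive exponent. It also separates the two criteria proposed in \cite{source}, since the normalized multiclass loss can approximate any nonnegative continuous function of the layer weights. All of these results concern the validation loss. We make no claim about test accuracy, and we have not evaluated Algorithm~1 numerically.

\onecolumngrid
\appendix

\section{Proof of Theorem~\ref{thm:bound}}\label{app:bound}

Both inequalities are preserved by averaging, so we consider one block and write $f=f_{S,T}$. On a component that misses $T$ we have $u=0$ and $P_e=Q_e=0$. Such components do not affect $f$, and all sums below run over the other components. Each of those meets $S$, because $f$ is finite, so $x>0$ and $u>0$ on them.

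Put
\[
\rho_i=u_ix_i,\qquad \mu_i=g_ix_i=\frac{(\one_T)_i}{|T|},\qquad \nu_i=u_i(\one_S)_i,\qquad \bar\rho=\sum_i\rho_i .
\]
Both $\mu$ and $\nu$ are probability vectors, since $\langle u,\one_S\rangle=\langle g,x\rangle=1$. We have $L_Wx=\one_S-x$ and $L_Wu=g-u$. As $Q_e-P_e=W_e(u_i-u_j)(x_i-x_j)$, it follows that
\begin{equation}\label{eq:energy}
\sum_e(Q_e-P_e)=\langle u,L_Wx\rangle=1-\bar\rho .
\end{equation}
Also, $\sum_jW_{ij}(u_ix_j-u_jx_i)=x_i(L_Wu)_i-u_i(L_Wx)_i=\mu_i-\nu_i$. Summation by parts gives, for every function $\psi$ on the nodes,
\begin{equation}\label{eq:flow}
\sum_{e=ij}W_e(u_ix_j-u_jx_i)(\psi_j-\psi_i)=\langle\nu-\mu,\psi\rangle .
\end{equation}

\emph{Proof of \eqref{eq:budget}.} Take $\psi=\log(x/u)$ in \eqref{eq:flow}. The elementary inequality $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$ gives $4\sum_eP_e\le\langle\nu-\mu,\psi\rangle$. We have $x/u=\rho/\nu^2$ on $S$, and $x/u=x^2/\rho$ everywhere. Write $\rho(S)=\sum_{i\in S}\rho_i$. By Jensen's inequality,
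\begin{align*}
\langle\nu,\psi\rangle&=\sum_{i\in S}\nu_i\log\frac{\rho_i}{\nu_i}+\sum_{i\in S}\nu_i\log\frac1{\nu_i}\le\log\rho(S)+\log|S|,\\
-\langle\mu,\psi\rangle&=2f+\sum_{i\in T}\mu_i\log\rho_i\le2f+\log\rho(T)-\log|T| .
\end{align*}
Together with \eqref{eq:energy}, this yields
\[
\sum_e(P_e+Q_e)=1-\bar\rho+2\sum_eP_e\le f+\frac12\log\frac{|S|}{|T|}+1-\bar\rho+\log\sqrt{\rho(S)\rho(T)} .
\]
The square root is at most $\bar\rho$, and at most $\bar\rho/2$ when $S\cap T=\emptyset$. Since $1-\bar\rho+\log\bar\rho\le0$, we obtain \eqref{eq:budget}.

\emph{Proof of \eqref{eq:major}.} Let $x'=(I+L_{W'})^{-1}\one_S$ and $\kappa_e=W'_e/W_e$. Now take $\psi=\log(x'/x)$, so that $F(W')-F(W)=-\langle\mu,\psi\rangle$. For $e=ij$, define $m_e$, $s_e$ and $t_e$ by
\[
m_e=\sqrt{\rho_i\rho_j},\qquad u_ix_j=m_ee^{2s_e},\qquad t_e=s_e+\tfrac12(\psi_j-\psi_i).
\]
Then $u_jx_i=m_ee^{-2s_e}$ and $P_e=4W_em_e\sinh^2s_e$. Moreover $\rho_ix'_j/x'_i=m_ee^{2t_e}$ and $\rho_jx'_i/x'_j=m_ee^{-2t_e}$, so
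\[
(x'_i-x'_j)\Big(\frac{\rho_i}{x'_i}-\frac{\rho_j}{x'_j}\Big)=(\sqrt{\rho_i}-\sqrt{\rho_j})^2-4m_e\sinh^2t_e .
\]
Taking the inner product of the equation $x'+L_{W'}x'=\one_S$ with $\rho/x'$, we find
\[
\bar\rho+\sum_e\kappa_e\big(Q_e-4W_em_e\sinh^2t_e\big)=\langle\nu,e^{-\psi}\rangle\ge1-\langle\nu,\psi\rangle .
\]
By \eqref{eq:flow}, $\langle\nu-\mu,\psi\rangle=\sum_e8W_em_e(t_e-s_e)\sinh s_e\cosh s_e$. We combine the last two relations and eliminate $\bar\rho$ by \eqref{eq:energy}:
\[
-\langle\mu,\psi\rangle\le\sum_e(\kappa_e-1)Q_e+\sum_e4W_em_e\Big[\sinh^2s_e+2(t_e-s_e)\sinh s_e\cosh s_e-\kappa_e\sinh^2t_e\Big].
\]
The function $|\sinh|$ is convex, so its tangent at $s$ gives $\sinh^2s+(t-s)\sinh s\cosh s\le|\sinh s\,\sinh t|$. The bracket is therefore at most
\[
2|\sinh s_e\sinh t_e|-\kappa_e\sinh^2t_e-\sinh^2s_e\le(\kappa_e^{-1}-1)\sinh^2s_e ,
\]
which proves \eqref{eq:major}. \hfill$\square$

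\section{Proof of Theorem~\ref{thm:class}}\label{app:class}

\emph{Part (i).} Fix $(\theta_0,\lambda_0)$ and $\delta>0$, and compute \eqref{eq:PQ} there. By \eqref{eq:budget}, the number $c=F(\theta_0,\lambda_0)+\delta-\sum_e(P_e+Q_e)$ is positive. Put
\[
r(\theta)=c+2\sum_eP_e\frac{w_{a_e}(\theta_0)}{w_{a_e}(\theta)},\qquad
s(\theta)=c+2\sum_eQ_e\frac{w_{a_e}(\theta)}{w_{a_e}(\theta_0)} .
\]
Since $w_{ta}=tw_a$ and $w_{\one}=1$, the function $\Gamma=\sqrt{rs}$ is a cable function. By \eqref{eq:major} and $\lambda_0/\lambda+\lambda/\lambda_0\ge2$,
\[
F(\theta,\lambda)\le\frac12\Big(\frac{\lambda_0}\lambda r(\theta)+\frac\lambda{\lambda_0}s(\theta)\Big).
\]
Minimizing over $\lambda$ gives $F^*\le\Gamma$ on $\Theta$. At $\theta_0$ we have $\Gamma\le(r+s)/2=F(\theta_0,\lambda_0)+\delta$. As $\theta_0$, $\lambda_0$ and $\delta$ are arbitrary, $F^*$ is the infimum of these cable functions.

\medskip
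Part (ii) rests on the following construction.

\begin{lemma}\label{lem:tree}
Let $\Phi$ be the minimum of $m$ cable functions. For each $n$ there is a multilayer tree with a node $v$ and a set $S$ of $m$ other nodes such that $\ell_n=-\frac1n\log(R\one_S)_v$ satisfies the following as $n\to\infty$.

\textup{(a)} Locally uniformly on $\Theta\times(0,\infty)$, we have $\ell_n\to\Phi$ and $\frac1n\log R_{vv}\to0$.

\textup{(b)} For each $M>0$, we have $\ell_n\ge\min(\Phi,M)-o(1)$ uniformly on all of $\Theta\times(0,\infty)$.
\end{lemma}

\begin{proof}
Let $\lambda_n=e^{n^2}$ and $J=\lceil n^2\lambda_n\rceil$. Attach $J$ leaves to $v$ by edges of profile $\one/J$. For each of the $m$ cable functions, written as in \eqref{eq:cable}, build a separate branch with junctions $v_0=v,v_1,\dots,v_{n^2}$, as follows. Join consecutive junctions by a path whose edges have the profiles $n^3a_1,n^3a_2,\dots$. For each $t\ge1$ and each $j$, attach $J$ leaves to $v_t$ by edges of profile $nb_j/J$. Put $v_{n^2}$ in $S$.

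Let $\varphi=R\one_{\{v\}}/R_{vv}$. By symmetry of $R$,
\begin{equation}\label{eq:score}
(R\one_S)_v=R_{vv}\sum_{i\in S}\varphi(i).
\end{equation}
The function $\varphi$ is the potential in the network with conductances $w_{a_e}(\theta)$ in which $v$ is held at $1$ and every node leaks to ground through a conductance $1/\lambda$. By the maximum principle, $0\le\varphi\le1$, and increasing leaks decreases $\varphi$. The branches do not interact. A leaf attached with conductance $w$ acts on its neighbour as a leak $w/(1+\lambda w)$.

We compare each branch with a uniform ladder, which has resistance $\varrho$ between consecutive junctions and leak $\sigma$ at each of $v_1,\dots,v_{n^2}$. Its potential at $v_t$ is proportional to $\cosh((n^2-t+\frac12)\gamma)$, where $2\sinh(\gamma/2)=\sqrt{\varrho\sigma}$. Its potential at the last junction therefore satisfies
\begin{equation}\label{eq:ladder}
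e^{-n^2\gamma}\le\frac{\cosh(\gamma/2)}{\cosh((n^2+\frac12)\gamma)}\le2e^{-n^2\gamma}.
\end{equation}

For (a), let $(\theta,\lambda)$ range over a compact set. The leaves at a junction give the leak $(1+o(1))ns$. Next, eliminate the interior nodes of each connecting path. After division by $n^3$, the resulting $2\times2$ Schur complement is a smooth function of $1/(\lambda n^3)$ near zero. Hence its entries are within $O(1)$ of those of a single resistance $r/n^3$. The branch thus becomes a ladder with a common resistance $(1+o(1))r/n^3$ and with all leaks equal to $(1+o(1))ns$. Comparison with the two uniform ladders having the smallest and the largest of these leaks gives, by \eqref{eq:ladder}, $-\frac1n\log\varphi(v_{n^2})\to\sqrt{rs}$. Finally, $1\ge R_{vv}\ge1/(I+L_W)_{vv}=\Omega(n^{-3})$. Now (a) follows from \eqref{eq:score}.

For (b), first let $\lambda\le\lambda_n$. For every $\theta$, the mean $w_{b_j}(\theta)$ is at most the largest entry of $b_j$. So the leaves at a junction give a leak of at least $(1-O(1/n))ns$, uniformly in $\theta$. We remove all other leaks and use \eqref{eq:score}, \eqref{eq:ladder} and $R_{vv}\le1$ to get
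\[
\ell_n\ge2n\operatorname{arcsinh}\frac{(1-O(1/n))\,\Phi}{2n}-\frac{\log(2m)}n\ge\min(\Phi,M)-o(1).
\]
Now let $\lambda>\lambda_n$. Deleting edges can only increase $R_{vv}$. Keeping just the $J$ leaves at $v$ gives $R_{vv}\le1/\lambda+1/J\le2/\lambda_n$. By \eqref{eq:score}, $\ell_n\ge n-\log(2m)/n$, which eventually exceeds $M$.
\end{proof}

\emph{Part (ii).} First let $\Phi$ be a minimum of $m$ cable functions. Add to the tree of Lemma~\ref{lem:tree} a further $n-1$ disjoint edges of profile $n\one$. Put one endpoint of each in $S$, and let $T$ consist of the other endpoints and $v$. Then
\[
F_n=\ell_n+\frac{n-1}n\log\Big(2+\frac1{n\lambda}\Big)+\frac12\log\frac{n-1+m}{4n}.
\]
Hence $F_n\to\Phi$ locally uniformly, and for every $M$,
\begin{equation}\label{eq:uniform}
F_n\ge\min(\Phi,M)-o(1)\quad\text{uniformly on }\Theta\times(0,\infty).
\end{equation}
These two facts imply $F_n^*\to\Phi$ locally uniformly.

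Now let $\Phi$ be any envelope. By \eqref{eq:deriv}, the functions $\log w_a$ are locally Lipschitz on $\Theta$, uniformly in $a$. The same then holds for the logarithms of all cable functions, so $\Phi$ is continuous. Given $\delta>0$, each point therefore has a neighbourhood on which some member of the defining family is below $\Phi+\delta$. By compactness, $\Phi$ is a locally uniform limit of finite minima of cable functions. A diagonal sequence of the instances above completes the proof. \hfill$\square$

\section{Proofs of Corollaries~\ref{cor:linear} and~\ref{cor:gain}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
For $\alpha=1$ we have $w_a=\langle a,\beta\rangle$, so the function $s$ in \eqref{eq:cable} is linear. For every $\beta^0$, the Cauchy--Schwarz inequality gives
\[
\frac1{\langle a,\beta\rangle}\le\frac1{\langle a,\beta^0\rangle^2}\sum_k\frac{a_k(\beta^0_k)^2}{\beta_k},
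\]
with equality at $\beta^0$. Thus every cable function, and by Theorem~\ref{thm:class}(i) every landscape, restricts at $\alpha=1$ to an infimum of functions \eqref{eq:linear}.

This property passes to limits. Let $\Phi_n\to\Phi$ and fix $\beta^0$. Choose a function \eqref{eq:linear} that dominates $\Phi_n$ and is within $1/n$ of it at $\beta^0$. We may normalize its coefficients so that $\|p\|_1=\|q\|_1$, and they are then bounded in $n$. A subsequential limit dominates $\Phi$ and equals it at $\beta^0$.

Conversely, a function \eqref{eq:linear} with positive $p$ and $q$ is the restriction of a cable function whose profiles are multiples of coordinate vectors. A function with $p,q\ge0$ is an infimum of those. Theorem~\ref{thm:class}(ii) now applies.

For $K=2$, multiplying \eqref{eq:linear} by $\sqrt{\beta_1\beta_2}$ gives $\sqrt{(p_2\beta_1+p_1\beta_2)(q_1\beta_1+q_2\beta_2)}$. This is nonnegative and concave, and so is any infimum of such functions. The choice $p=(q_2,q_1)$ produces every nonnegative affine function. Every nonnegative concave function is the infimum of its supporting lines, which are nonnegative.
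\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gain}]
Given $\beta$, choose $\beta'$ with $\beta'_k$ proportional to $\beta_k^{1/\alpha}$. Up to a factor independent of $a$, the ratio $w_a(1,\beta')/w_a(\alpha,\beta)$ equals $\|y\|_1/\|y\|_\alpha$ with $y_k=\beta_k^{1/\alpha}a_k$. This lies between $1$ and $K^{1-1/\alpha}$. Hence $\Gamma(1,\beta')\le K^{|1-1/\alpha|/2}\,\Gamma(\alpha,\beta)$ for every cable function, and Theorem~\ref{thm:class}(i) transfers the inequality to $F^*$.

For sharpness, apply the construction of Appendix~\ref{app:class} to a single cable function $\Gamma$. By pointwise convergence and \eqref{eq:uniform}, $\inf_\beta F_n^*\to\inf_\beta\Gamma$ at each fixed exponent. If $\alpha>1$, take $r=\sum_k\beta_k^{-1/\alpha}$ and $s=1$. The infima at the exponents $1$ and $\alpha$ are $K$ and $K^{(1+1/\alpha)/2}$. If $\alpha\le1$, take $r=1$ and $s=\sum_k\beta_k^{1/\alpha}$. The infima are then $1$ and $K^{(1-1/\alpha)/2}$. In both cases the ratio is $K^{|1-1/\alpha|/2}$.
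\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

If $g>0$, then $F>0$ by \eqref{eq:budget}, so the algorithm is well defined. We treat the two kinds of step in turn, using
\begin{equation}\label{eq:cosh}
\cosh t-1-t\sinh t=-\int_0^ty\cosh y\,dy\le-t^2/2 .
\end{equation}

\emph{A step in $z$.} Replacing $z$ by $z+d/\bar\alpha$ multiplies $W_e$ by the power mean of order $\alpha$ of the numbers $e^{d_k/\bar\alpha}$, with weights $\pi_{ek}$. The reciprocal of this factor is the power mean of order $-\alpha$ of the numbers $e^{-d_k/\bar\alpha}$. Power means increase with the order, and $y\mapsto y^{1/\bar\alpha}$ is concave. Hence
\[
\Big(\frac{W'_e}{W_e}\Big)^{\pm1}\le\Big(\sum_k\pi_{ek}e^{\pm d_k}\Big)^{1/\bar\alpha}\le1+\frac1{\bar\alpha}\sum_k\pi_{ek}(e^{\pm d_k}-1).
\]
Inserting this in \eqref{eq:major} gives
\begin{equation}\label{eq:separable}
F(z+d/\bar\alpha)\le F(z)+\frac1{\bar\alpha}\sum_k\Big[(P^{(k)}+Q^{(k)})(\cosh d_k-1)+(Q^{(k)}-P^{(k)})\sinh d_k\Big].
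\end{equation}
The algorithm takes $d_k=(P^{(k)}-Q^{(k)})/(P^{(k)}+Q^{(k)})$. By \eqref{eq:cosh}, Cauchy--Schwarz and \eqref{eq:budget}, the loss decreases by at least
\[
\frac1{2\bar\alpha}\sum_k\frac{(P^{(k)}-Q^{(k)})^2}{P^{(k)}+Q^{(k)}}\ge\frac{(g^z)^2}{2\bar\alpha F}.
\]

\emph{A step in $\tau$.} Differentiating \eqref{eq:deriv} once more gives $\partial_\tau^2\log W_e=\tau^{-1}\big(\sum_k\pi_{ek}\log^2\pi_{ek}-\mathcal H_e^2\big)$. The expression in parentheses is a variance, so it is nonnegative. On $\mathcal I$ we therefore have
\[
\frac{|\partial_\tau^2(W_e^{\pm1})|}{W_e^{\pm1}}\le\mathcal H_e^2+|\partial_\tau^2\log W_e|\le\bar\alpha\sum_k\pi_{ek}\log^2\pi_{ek}\le\bar\alpha\Lambda^2 .
\]
The last step is Jensen's inequality for $y\mapsto(1+\log y)^2$, which is concave on $[1,\infty)$, at the points $y=1/\pi_{ek}$.

By \eqref{eq:budget}, $|\partial_\tau F|\le\Lambda F$, so $g^\tau\le F$. The step size $t=g^\tau/(2\bar\alpha F)$ is thus at most $1/2$, and the new point lies in $\mathcal I$. Along the step, each $W_e$ changes by a factor of at most $e^{1/2}<2$. The second derivative in $\tau$ of the right side of \eqref{eq:major} is then at most $2\bar\alpha\Lambda^2F$. By Taylor's formula, the loss decreases by at least
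\[
tg^\tau-\bar\alpha Ft^2=\frac{(g^\tau)^2}{4\bar\alpha F}.
\]

In both cases $0\le F_{n+1}\le F_n-g_n^2/(4\bar\alpha F_n)$. Hence $F_{n+1}^2\le F_nF_{n+1}\le F_n^2-g_n^2/(4\bar\alpha)$, and summing gives \eqref{eq:rate}.

Finally, let $\mathcal I=\{1\}$ and suppose that the vectors $b=\lambda\beta$ converge to $b^*$. The loss stays bounded, so the scores entering it are positive at $b^*$, and $F$ is smooth in $b$ near $b^*$. Since $g_n\to0$, we get $b_k^*\,\partial_{b_k}F(b^*)=0$ for all $k$. If $b^*_k=0$ and $\partial_{b_k}F(b^*)<0$, then $P^{(k)}>Q^{(k)}$ from some iteration on. The positive sequence $b_k$ would then increase, contradicting $b_k\to0$. \hfill$\square$

\section{Proofs of Theorems~\ref{thm:lower}, \ref{thm:global} and~\ref{thm:multi}}\label{app:lower}

Here $\alpha=\bar\alpha=1$. We identify functions of $\beta$ with functions of $z$ that are invariant under $z\mapsto z+t\one$, and call these \emph{invariant}.

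\begin{lemma}\label{lem:grad}
If positive multiples $G_n$ of shifted losses converge pointwise on $\R^K$ to a differentiable function $\Phi$, then $\nabla G_n\to\nabla\Phi$ pointwise.
\end{lemma}

\begin{proof}
By \eqref{eq:separable}, \eqref{eq:budget} and the bound $e^y-1-y\le y^2$ for $|y|\le1$, we have
\[
G_n(z+td)\le G_n(z)+t\langle\nabla G_n(z),d\rangle+t^2G_n(z)\qquad(\|d\|_\infty\le1,\ 0<t\le1).
\]
Letting $n\to\infty$ and then $t\to0$ gives $\liminf\langle\nabla G_n(z),d\rangle\ge\langle\nabla\Phi(z),d\rangle$. Apply this to both $d$ and $-d$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $\phi\in C^2(\R^K)$ be invariant, with $|\phi|\le1$ and $\nabla^2\phi\preceq I/K$. Then $4+\phi$ is the restriction of an envelope to $\alpha=1$. Consequently, there are instances with $F_n\to4+\phi$ and $F_n^*\to4+\phi$ locally uniformly, and $\nabla F_n\to\nabla\phi$ pointwise.
\end{lemma}

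\begin{proof}
Fix $z$ and let $\xi=\nabla\phi(z)$, so that $\sum_k\xi_k=0$. From $-1\le\phi(z-K\xi)\le1-K\|\xi\|_2^2/2$ we get $\|\xi\|_1\le\sqrt K\|\xi\|_2\le2$. Hence $c=(4+\phi(z)-\|\xi\|_1)/2\ge1/2$. Put $p_k=\max(-\xi_k,0)+c/K$ and $q_k=\max(\xi_k,0)+c/K$. For all $d$,
\[
\sum_k(p_ke^{-d_k}+q_ke^{d_k})\ge4+\phi(z)+\langle\xi,d\rangle+\frac cK\|d\|_2^2\ge4+\phi(z+d).
\]
Replacing $d$ by $d+t\one$ and minimizing over $t$ gives
\[
4+\phi(z+d)\le2\Big(\sum_kp_ke^{-d_k}\Big)^{1/2}\Big(\sum_kq_ke^{d_k}\Big)^{1/2}.
\]
Equality holds at $d=0$, because $\sum_kp_k=\sum_kq_k=(4+\phi(z))/2$. The right side has the form \eqref{eq:linear} with positive coefficients, which proves the first claim. The rest follows from Theorem~\ref{thm:class}(ii) and Lemma~\ref{lem:grad}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Let $\bar F$ be the first reported value plus $\eta$, so that $F_0\le\bar F\le F_0+2\eta$. If $\bar F=0$, the first gradient vanishes. Otherwise, given a reported gradient $\xi$, move by $t\sigma$, where $t=\max(\|\xi\|_1-\eta,0)/\bar F$ and $\sigma\in\{\pm1\}^K$ satisfies $\langle\xi,\sigma\rangle=-\|\xi\|_1$. If $t>0$, then $\langle\nabla F,\sigma\rangle\le-\bar Ft$. As long as $F\le\bar F$, inequalities \eqref{eq:separable}, \eqref{eq:budget} and \eqref{eq:cosh} show that $F$ decreases by at least $\bar Ft^2/2$. So $F\le\bar F$ throughout, and one of the first $n$ steps has $t\le\sqrt{2/n}$. At that point $\|\nabla F\|_1\le\bar Ft+2\eta$.

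(ii) We use the smooth function $\bar f:\R^n\to\R$ constructed in \cite{cdhs}. For an absolute constant $c$, it has the following properties.
\begin{itemize}
\item Its gradient is $c$-Lipschitz. It is a sum of $n$ uniformly bounded terms, so $|\bar f|\le cn$.
\item If $y_j=\dots=y_n=0$, then $\partial_i\bar f(y)=0$ for all $i>j$.
\item If $y_n=0$, then $|\partial_i\bar f(y)|>1$ for some $i$.
\end{itemize}
We answer the queries with the values and gradients of $4+\phi$, where
\[
\phi(z)=\frac1{cn}\,\bar f\big(\sqrt{n/K}\,U^\top z\big).
\]
The orthonormal columns $U_1,\dots,U_n$ are chosen as the method runs. Once the $j$th point $z^j$ is announced, consider the polytope of vectors in $[-1,1]^K$ orthogonal to $\one,z^1,\dots,z^j,U_1,\dots,U_{j-1}$. These are at most $2n$ equations, so a vertex has at least $K-2n\ge K/2$ coordinates equal to $\pm1$. Let $U_j$ be a normalized vertex. Then $\|U_j\|_\infty\le\sqrt{2/K}$.

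The coordinates $j,\dots,n$ of $U^\top z^j$ vanish, whatever the later columns are. By the second property, the answer at $z^j$ depends only on $U_1,\dots,U_j$, so the answers are consistent. By the third property, for some $i$,
\[
\|\nabla\phi(z^j)\|_1\ge\frac{|\langle\nabla\phi(z^j),U_i\rangle|}{\|U_i\|_\infty}\ge\frac{\sqrt{K/2}}{c\sqrt{nK}}=\frac1{c\sqrt{2n}} .
\]
The function $\phi$ satisfies the hypotheses of Lemma~\ref{lem:smooth}. Choose an instance so far along the resulting sequence that, at $z^1,\dots,z^n$, our answers are within the tolerance, $F\le6$, and $\|\nabla F\|_1\ge1/(2c\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Use the coordinates $\zeta_k=\log(\beta_k/\beta_K)$ for $k<K$. Take a product grid on $[-\ell,\ell]^{K-1}$ that includes the endpoints and has spacing at most $\sqrt{8\epsilon}$. This needs at most $2+\ell/\sqrt{2\epsilon}$ points per axis.

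Round a given $\zeta$ at random to a corner of its cell, without bias in each coordinate. By Hoeffding's lemma, the rounding errors $d_k$ satisfy $\mathbb E e^{\pm d_k}\le e^\epsilon$. The function \eqref{eq:linear} is unchanged by rescaling $\beta$, so by Cauchy--Schwarz its expectation at the rounded point is at most $e^\epsilon$ times its value at $\zeta$. The same holds for $F^*$, which is an infimum of such functions. Taking $\zeta$ to be a minimizer of $F^*$ proves the first claim.

For the second claim, answer every query with the value $4$. Fix a smooth function $\chi$ supported in $(-1,1)^{K-1}$, with $0\le\chi\le\chi(0)=1$. Let $\epsilon\le1/10$ and $\delta=C_K\sqrt\epsilon$, with $C_K$ large enough. Then every function $\phi=-10\epsilon\,\chi((\zeta-\zeta^0)/\delta)$ satisfies the hypotheses of Lemma~\ref{lem:smooth}. The box contains $\Omega(\epsilon^{-(K-1)/2})$ disjoint supports of this kind. If the queries and the output are fewer in number, one support avoids them all. The lemma then gives an instance on which the answers are valid, the output has $F^*\ge4-\epsilon$, and $\min_{B_\ell}F^*\le4-9\epsilon$. The ratio of these numbers is at least $1+2\epsilon>e^\epsilon$.
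\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Let $\phi>0$ be smooth, invariant and bounded, with bounded Hessian. We show that it is a limit of losses $H$, together with its gradient. For large $M$, Lemma~\ref{lem:smooth} applied to $\phi/M$ shows that $4M+\phi$ is the restriction of an envelope. Approximate this envelope by finite minima, and take a diagonal sequence of the trees of Lemma~\ref{lem:tree}. We may let $n$ grow so fast along it that $\log|S|=o(n)$ and, locally uniformly, $\ell_n\to4M+\phi$ and $\frac1n\log R_{vv}\to0$.

Let $S$ be the training set of class~1, and let $v$ be a held-out node of that class. Attach to $v$ a training node $v'$ of class~2, by an edge of profile $e^{-4Mn}\one$. This leaves $\varphi$ unchanged on the tree and increases $1/R_{vv}$ by at most $1$. It also gives $\varphi(v')=\lambda/(\lambda+e^{4Mn})$. By \eqref{eq:score}, the functions $\ell^{(c)}=-\frac1n\log X_{vc}$ satisfy
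\[
\ell^{(1)}\to4M+\phi,\qquad\ell^{(2)}\to4M
\]
locally uniformly. Each $\ell^{(c)}$ differs from a positive multiple of a shifted loss by a constant tending to zero. Its gradient therefore converges too, by Lemma~\ref{lem:grad}.

Add $n-1$ disjoint edges of profile $\one$, each joining a held-out node to a training node of the same class. These held-out nodes have zero normalized loss, so
\[
H=\frac1n\log\Big(1+e^{\,n(\ell^{(1)}-\ell^{(2)})}\Big).
\]
Since $\phi>0$, we obtain $H\to\phi$ locally uniformly and $\nabla H\to\nabla\phi$ pointwise.

Part (i) follows because such functions $\phi$ are dense among the nonnegative continuous functions on a compact subset of the open simplex. For (ii), answer each of the prescribed number of queries with the value $2$ and the gradient $(1,-1)$. There is a smooth positive function of $z_1-z_2$, constant outside a bounded interval, that matches these finitely many answers. A sufficiently late member of the corresponding sequence has the required properties.
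\end{proof}

\end{document}
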